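\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diam}{diam}

\title{A Direct Proof of the Bayes Quotient Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation is Bayes-sufficient when an optimal action can be computed from it by a measurable head. Sevetlidis showed that, for almost surely unique Bayes actions, the sufficient representations are the refinements of the Bayes quotient. His proof obtains the head from the Doob--Dynkin lemma for standard Borel spaces. This paper proves the full theorem from the definitions. Each value of the representation selects a family of closed balls in the action space, and the head returns their common point. Two explicit set identities show that this head is measurable. The argument cites no factorization or extension theorem, and it uses no Borel isomorphism, conditional expectation, or sequence of approximating heads.
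\end{abstract}

\section{Introduction}
\label{sec:introduction}

A representation can be said to know the optimal action in two senses. It may settle every yes-or-no question about that action, or it may allow the action itself to be computed. The first sense is an inclusion of sigma-algebras, and the second is the existence of a measurable head. The Bayes quotient characterization of \citet[Theorem~3.2, restated as Theorem~A.3]{Sevetlidis2026a} says that the two agree. Its difficulty lies in one question: how are separate answers assembled into a single measurable head?

Binary prediction under Brier loss suggests an answer. The optimal report is $\eta(X)=P(Y=1\mid X)$. Suppose that the representation can tell, for each closed rational interval, whether $\eta(X)$ lies in it. Then $\eta(X)$ is the only number common to all the confirmed intervals. At representation values that never occur, the answers may contradict one another or fail to narrow down to a point. Both failures are detected by countably many tests, so these values form a measurable set, on which the head can report a constant.

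This paper shows that the same reasoning, with closed balls in place of intervals, is a complete proof for every standard Borel action space. The contribution is the proof, and the statement and framework are those of Sevetlidis. Beyond the definitions, the proof uses only that countably many null sets have a null union and that measurability can be checked on open sets.

Section~\ref{sec:related-work} reviews the existing routes to the theorem and the origins of the idea used here. Section~\ref{sec:theory} states and proves the theorem. Section~\ref{sec:discussion} compares the proofs and records limitations, and Section~\ref{sec:conclusion} summarizes.

\section{Related work}
\label{sec:related-work}

Bayes sufficiency for representations and the Bayes quotient are defined by \citet{Sevetlidis2026a}. That paper derives the characterization from a factorization lemma for Bayes predictors, and both proofs invoke the Doob--Dynkin lemma. The sequel \citep{Sevetlidis2026b} applies the characterization to transfer between losses. Since the characterization in turn contains the almost-sure Doob--Dynkin lemma (Remark~\ref{rem:dd}), the proofs to compare with are the proofs of that lemma.

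The classical route passes through the real line. The Borel isomorphism theorem reduces the problem to a real-valued map. This map is approximated by simple functions, each of them is factored, and a limit is taken \citep[p.~603]{Doob1953}; see also \citet[Lemma~1.13]{Kallenberg2002}. \citet[Lemma~4]{Taraldsen2018} gives a very short almost-sure version, which keeps the isomorphism theorem and replaces approximation by the Radon--Nikodym theorem. A related route factors countably many coordinates separately, and must then show that the coordinate map has a Borel image and a measurable inverse; compare \citet[Lemma~A.2]{ZengBura2026}. The present argument stays inside the action space, so it needs no such transfer.

Another route defines the factor on the range of the representation, where its values are forced \citep[Lemma~2]{Taraldsen2018}. This does not yet give a head, because the range need not be measurable. Kuratowski's measurable extension theorem \citep[Theorem~12.2]{Kechris1995} completes the argument, but that theorem and the Doob--Dynkin lemma are easy consequences of each other, as Taraldsen observes. Here a measurable domain is written down explicitly.

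The most elementary existing route approximates within the Polish target. One constructs finitely or countably valued approximations, factors each of them, and shows that both the convergence set of the resulting heads and their limit are measurable. The Polish-space version in \citet[Appendix~A.2]{GlattHoltz2014}, which relies on \citet[Theorem~4.2.5 and Proposition~4.2.6]{Dudley2002}, rests on this kind of approximation. This route is the closest to the present one, since both use only separability and completeness of the target. The difference is that the proof below has no intermediate heads and needs no facts about limits of measurable maps.

Finally, the ideas behind the construction are classical. Locating a point by small, mutually compatible closed sets is a form of Cantor's intersection principle. Defining a map wherever such sets shrink to a point is the method of Kuratowski's extension theorem for continuous maps \citep[Theorem~3.8]{Kechris1995}. Recovering a point map from a correspondence between events modulo null sets is the theme of \citet{Sikorski1949}. No novelty is claimed for these ideas.

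\section{Theory}
\label{sec:theory}

This section recalls the setting of \citet[Appendix~A.1]{Sevetlidis2026a}, proves the characterization, and then derives the factorization statement for nonunique Bayes actions.

\subsection{Bayes sufficiency}

A measurable space is \emph{standard Borel} if its sigma-algebra is generated by the open sets of a complete separable metric. Let the input space $\mathcal X$, label space $\mathcal Y$, action space $\mathsf A$, and representation space $\mathcal H$ be standard Borel. Fix a law $P$ for $(X,Y)$, a regular conditional law $\mu_x$ of $Y$ given $X=x$, and a measurable loss $\ell:\mathsf A\times\mathcal Y\to[0,\infty]$. The Bayes actions at $x$ form the set
\[
\Gamma_{\ell,P}(x):=\arg\min_{a\in\mathsf A}\int_{\mathcal Y}\ell(a,y)\,\mu_x(dy).
\]
A \emph{Bayes predictor} is a measurable $f:\mathcal X\to\mathsf A$ with $f(X)\in\Gamma_{\ell,P}(X)$ almost surely. A \emph{representation} is a variable $H=h(X)$ with $h:\mathcal X\to\mathcal H$ measurable, and a \emph{head} is a measurable map $c:\mathcal H\to\mathsf A$.

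\begin{definition}[Bayes sufficiency]
Call $H$ \emph{Bayes-sufficient} for $(P,\ell)$ when $c\circ h$ is a Bayes predictor for some head $c$.
\end{definition}

Functions of $X$ are regarded as random variables on $(\mathcal X,P_X)$. Thus $\sigma(H)$ consists of the events $\{H\in D\}$ with $D\subseteq\mathcal H$ measurable. A variable is $\sigma(H)$-measurable mod $P_X$ if it agrees almost surely with a $\sigma(H)$-measurable one. An inclusion $\mathcal F\subseteq\mathcal G$ holds mod $P_X$ if each event of $\mathcal F$ differs from some event of $\mathcal G$ by a null set.

\subsection{The Bayes quotient under unique Bayes actions}

Suppose that $\Gamma_{\ell,P}(X)=\{a^\star(X)\}$ almost surely for a measurable map $a^\star:\mathcal X\to\mathsf A$.

\begin{definition}[Bayes information and Bayes quotient]
The sigma-algebra $\mathcal I_{\ell,P}:=\sigma(a^\star(X))$ is the \emph{Bayes information}. Any variable $Q=q(X)$ that generates it mod $P_X$ is a \emph{Bayes quotient}, and $H$ \emph{refines} $Q$ if $\sigma(Q)\subseteq\sigma(H)$ mod $P_X$.
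\end{definition}

\begin{theorem}[Bayes quotient characterization; Sevetlidis]
\label{thm:main}
Under this uniqueness assumption, four conditions on $H=h(X)$ are equivalent:
\begin{enumerate}
\item $H$ is Bayes-sufficient for $(P,\ell)$;
\item $a^\star(X)=c(H)$ almost surely for some head $c$;
\item $a^\star(X)$ is $\sigma(H)$-measurable mod $P_X$;
\item $\mathcal I_{\ell,P}\subseteq\sigma(H)$ mod $P_X$, that is, $H$ refines the Bayes quotient.
\end{enumerate}
\end{theorem}

\begin{proof}
Conditions (1) and (2) coincide because $\Gamma_{\ell,P}(X)=\{a^\star(X)\}$ almost surely. Condition (2) gives (3) because $c(H)$ is $\sigma(H)$-measurable, and (3) gives (4) on taking preimages.

Assume (4). Fix a complete separable metric $d$ generating the sigma-algebra of $\mathsf A$. Let $B_1,B_2,\dots$ list the closed balls with positive rational radii and centers in a countable dense set. By (4), there are measurable sets $D_n\subseteq\mathcal H$ such that, outside a single null set,
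\begin{equation}
\label{eq:tests}
H\in D_n\iff a^\star(X)\in B_n\qquad\text{for all }n.
\end{equation}
Say that $u\in\mathcal H$ \emph{selects} $B_n$ if $u\in D_n$. The values $u$ that select arbitrarily small balls, and no two disjoint balls, form the measurable set
\begin{equation}
\label{eq:domain}
S=\Bigl(\,\bigcap_{k\ge1}\ \bigcup_{n:\,\diam B_n<1/k}D_n\Bigr)\setminus\bigcup_{m,n:\,B_m\cap B_n=\varnothing}(D_m\cap D_n).
\end{equation}

For $u\in S$, let $c(u)$ be \emph{the point common to all balls selected by $u$}. To see that it exists, pick $p_k$ in a selected ball of diameter less than $1/k$. Any two selected balls meet, so $d(p_j,p_k)<1/j+1/k$, and $p_k$ is within $1/k$ of every selected ball. Hence $(p_k)$ converges, and its limit lies in each of these closed balls. The common point is unique because the selected balls are arbitrarily small. For the same reason, it lies in an open set $U$ exactly when some selected ball is contained in $U$:
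\begin{equation}
\label{eq:preimage}
\{u\in S:c(u)\in U\}=S\cap\bigcup_{n:\,B_n\subseteq U}D_n.
\end{equation}
Therefore $c$, extended by a constant outside $S$, is measurable.

By \eqref{eq:tests}, almost surely $H$ selects exactly those $B_n$ that contain $a^\star(X)$. These share the point $a^\star(X)$ and, by density, include arbitrarily small balls. So $H\in S$ and $c(H)=a^\star(X)$, which is (2).
\end{proof}

\begin{remark}[Null-set conventions]
Sevetlidis reads the inclusion in (4) as the existence of a $\sigma(H)$-measurable version of $a^\star(X)$, which is condition (3). The event-by-event reading used here is formally weaker. Theorem~\ref{thm:main} covers both readings.
\end{remark}

\begin{remark}[Factorization is part of the theorem]
\label{rem:dd}
Let $g:\mathcal X\to\mathsf A$ be measurable. Take $\mathcal Y=\mathsf A$, $Y=g(X)$, and $\ell(a,y)=\mathbf 1\{a\ne y\}$. Then $a^\star=g$, and the implication from (3) to (2) is the almost-sure Doob--Dynkin lemma for $g$. Every proof of the full theorem must therefore either prove that lemma or import it.
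\end{remark}

\subsection{The nonunique case}

The construction of $c$ used nothing about $a^\star$ except that it is a measurable map into $\mathsf A$. It therefore also yields the lemma from which the original proof starts \citep[Lemma~3.1]{Sevetlidis2026a}.

\begin{corollary}[Factorization without uniqueness]
Whether or not Bayes actions are unique, $H$ is Bayes-sufficient if and only if some Bayes predictor is $\sigma(H)$-measurable mod $P_X$.
\end{corollary}

\begin{proof}
If a head $c$ witnesses sufficiency, then $c\circ h$ is such a predictor. Conversely, let $f$ be such a predictor. Then $\sigma(f(X))\subseteq\sigma(H)$ mod $P_X$, and the construction above, applied to $f$, gives a head with $c(H)=f(X)\in\Gamma_{\ell,P}(X)$ almost surely.
\end{proof}

\section{Discussion and limitations}
\label{sec:discussion}

Simplicity is measured here by what a reader must verify, starting from the definition of a standard Borel space. The original proof is brief on the page because the construction of the head is cited. Table~\ref{tab:routes} lists what each route needs once that citation is opened. In the present proof, the two identities \eqref{eq:domain} and \eqref{eq:preimage} make up the entire measurability argument, and completeness is used once, for a sequence of points.

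\begin{table}[ht]
\centering
\caption{Auxiliary results needed to construct the head for a standard Borel action space.}
\label{tab:routes}
\begin{tabular}{lp{0.62\linewidth}}
\toprule
\textbf{Route} & \textbf{Auxiliary results} \\
\midrule
Reduction to the line & Borel isomorphism theorem; approximation by simple functions; factorization of simple functions; measurability of limits \\
Conditional expectation & Borel isomorphism theorem; Radon--Nikodym theorem \\
Coordinate coding & Factorization of each coordinate; Borel image and measurable inverse of the coding map \\
Extension from the range & Kuratowski's measurable extension theorem \\
Metric approximation & Approximation by discrete maps; factorization of discrete maps; measurability of convergence sets and of limits \\
\midrule
Intersection of balls & None \\
\bottomrule
\end{tabular}
\end{table}

The claim has three limits. First, the size of the gain varies. Relative to the first four routes, the proof removes a structural theorem about Borel spaces. Relative to metric approximation, which is already elementary, it removes the approximating heads and the lemmas that support them, and the saving in length is modest. Second, the Doob--Dynkin lemma has a long literature, including work such as \citet{Pratelli1990} with which this argument has not been compared. An earlier appearance of the same construction cannot be excluded. Third, the proof needs the action space to be standard Borel, as the original theorem assumes. The corresponding assumption on $\mathcal H$ is never used, so the representation may take values in any measurable space.

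\section{Conclusion}
\label{sec:conclusion}

A representation that refines the Bayes quotient determines which balls of a fixed countable family contain the Bayes action. Intersecting those balls recovers the action, and countability makes the recovery measurable. This proves the Bayes quotient characterization in its full generality, directly from the definitions.

\end{document}
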